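\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hf}{\tfrac12}

\begin{document}

\title{Characterizing Delay and Backlog of Fixed-Cost Handshakes under Processor Sharing: Newtonian and Bessel Heavy-Traffic Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signaling in a virtualized cellular core consists of handshakes whose messages have fixed costs and travel back and forth among processor-sharing servers. As the load $\rho$ approaches one, the backlog of a queueing network is normally described by a reflected Brownian motion on the time scale $(1-\rho)^{-2}$. We show that this description fails for a request--response exchange with symmetric costs, although the network is stable and has product form. We consider any fixed handshake in a stationary network with Poisson requests and no propagation delay, whose servers approach saturation at comparable rates. If an explicit matrix is singular, the diffusion-scaled backlog is not tight. It moves between the servers on the shorter time scale $(1-\rho)^{-3/2}$ and, while no server is empty, obeys Newton's second law with an explicit mass, momentum, and force. For a symmetric three-message exchange between two equally loaded servers, we also obtain the limit of the end-to-end delay process: a two-dimensional Bessel process with drift.
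\end{abstract}

\section{Introduction}

Before a cellular Internet-of-things (IoT) device can deliver a packet, the core network must complete a handshake involving the Mobility Management Entity (MME), the subscriber database, and the gateways. In a virtualized core, the capacity of each entity can be adjusted to the traffic. Doing so under a latency target requires knowing how large the delay is and how quickly congestion develops.

Vitale, Chiasserini, Malandrino, and Tadesse~\cite{vitale} supplied the ingredients of a model. They argued that the requests of many IoT sources form a Poisson process. They also found experimentally that the processing cost of a handshake is deterministic and that the MME behaves as a processor-sharing (PS) server. Since the MME was their only bottleneck, they reduced the core to an M/D/1-PS queue plus a constant. If the entities are instead scaled separately to a high utilization, each becomes a bottleneck, and the route of the messages has to be kept in the model.

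The steady state of the resulting network is classical: the backlogs are independent and geometric, whatever the route and the cost distributions~\cite{bcmp,kelly}. One would expect the dynamics to be equally standard. With $n$ of order $(1-\rho)^{-1}$, backlogs of order $n$ should diffuse on the time scale $n^2$, as they do for exponential costs~\cite{bramson,williams}.

We show that fixed costs, combined with responses that retrace the path of their requests, lead to a different behavior. Throughout, requests are Poisson, the network is stationary, and propagation delays are absent. Our contributions are the following.
\begin{itemize}
\item[{\em (i)}] We associate a matrix $M$ with every handshake and prove a dichotomy when all entities have spare capacity of order $1/n$ (Theorem~\ref{th:newton}). If $M$ is nonsingular, the scaled backlog does not move before time $n^2$. If $M$ is singular, it moves at time $n^{3/2}$, follows Newton's second law while no entity is empty, and has no diffusion limit.
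\item[{\em (ii)}] We show that $M$ is singular whenever the handshake consists of fewer symmetric exchanges than entities. For two entities, we determine exactly which handshakes have a Brownian limit. For a three-message exchange, we show that inertia survives cost asymmetries of order $n^{-1/4}$.
\item[{\em (iii)}] For the symmetric three-message exchange between two equally loaded entities, we prove that the end-to-end delay converges to a Bessel process with drift (Theorem~\ref{th:bessel}).
\item[{\em (iv)}] We derive a closed-form bound on the delay percentiles, valid for every handshake and every stable load.
\end{itemize}
We do not identify the law by which the Newtonian motion rebounds when an entity empties. Result {\em (iii)} accounts for the cumulative effect of these rebounds without requiring that law.

Sec.~\ref{sec:model} introduces the model. Sec.~\ref{sec:backlog} studies the backlog and Sec.~\ref{sec:delay} the delay. Sec.~\ref{sec:use} draws consequences for scaling, Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:end} concludes. The longer proofs are in the appendices.

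\section{System Model and Preliminaries}\label{sec:model}

We describe the handshake in Sec.~\ref{sub:hand}, recall the steady state in Sec.~\ref{sub:steady}, and introduce the matrix $M$ in Sec.~\ref{sub:matrix}. Table~\ref{tab:not} collects the main symbols.

\subsection{Entities and handshake}\label{sub:hand}

There are $J$ entities, each a PS server. Requests arrive according to a Poisson process $A(t)$, whose rate is one by choice of the time unit. Every request triggers the same finite sequence of messages, which are processed one after the other. Each message has a given entity and a fixed positive cost, and every entity is used.

We measure a message by its share of the work that its entity spends on one handshake, and lay the messages end to end on $[0,J)$. Those of entity $j$ then form a set $\cA_j$ of length one. The state $X(t)$ is the finite set of positions of the requests in progress. Let $N_j$ be the number of positions in $\cA_j$, let $N=(N_1,\dots,N_J)$, and let $S=\sum_jN_j$. A request in $\cA_j$ advances at speed $c_j/N_j$, where $\rho_j=1/c_j<1$ is the load of entity $j$. We write $d(t)$ for the end-to-end delay of the first request arriving after $t$.

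Let $a_j(x)$ be the length of $\cA_j\cap[0,x]$. The work that entity $j$ still owes to the requests in the network is $W_j=\sum_{x\in X}(1-a_j(x))$. If $I_j(t)$ is its idle time in $[0,t]$, then
\begin{equation}\label{eq:work}
W_j(t)=W_j(0)+A(t)-c_jt+c_jI_j(t).
\end{equation}
By {\em heavy traffic} we mean $c_j=1+\kappa_j/n$, with fixed $\kappa_j>0$ and $n\to\infty$.

\begin{table}[h]
\caption{Main symbols}\label{tab:not}
\centering
\begin{tabular}{|c|l|}
\hline
$N_j$, $S$ & backlog of entity $j$, total backlog\\
$W_j$, $I_j$ & work owed by entity $j$, its cumulative idle time\\
$c_j=1+\kappa_j/n$ & capacity of entity $j$\\
$M$, $V$, $\Pi$ & workload matrix, its kernel, orthogonal projection on $V$\\
$P$, $G$ & momentum, mass\\
$d$ & end-to-end delay\\
\hline
\end{tabular}
\end{table}

\subsection{Steady state}\label{sub:steady}

Let $\pi$ be the law under which the $N_j$ are independent, $\PP(N_j=m)=(1-\rho_j)\rho_j^m$, and, given $N$, the positions are independent and uniform on the respective sets $\cA_j$. The following facts are classical~\cite{bcmp,kelly}.

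\begin{lemma}\label{lem:pf}
The law $\pi$ is stationary. Reversing time and mapping $x$ to $J-x$ gives the stationary network of the mirrored handshake. Every level $x\in[0,J]$ is crossed at rate one, and at a typical crossing the other requests have law $\pi$.
\end{lemma}
\begin{proof}
A direct proof for fixed costs is given in Appendix~\ref{app:basic}.
\end{proof}
From now on, $X(0)$ has law $\pi$.

\subsection{Workload matrix and symmetric exchanges}\label{sub:matrix}

Under $\pi$ we have $\EE[W\mid N]=MN$, where
\[
M_{jl}=\int_{\cA_l}(1-a_j(x))\,dx .
\]
This is the probability that a uniform point of $\cA_j$ exceeds an independent uniform point of $\cA_l$. Hence $M+M^{\top}=\one\one^{\top}$. If $Mv=0$, then $(\one\cdot v)^2=2v\cdot Mv=0$, and so $M^{\top}v=0$. Therefore
\[
V:=\ker M=\ker M^{\top}\subseteq\one^{\perp}.
\]
Put $\psi_v=\sum_jv_j(1-a_j)$. This function has slope $-v_j$ on $\cA_j$, and $v\in V$ exactly when its integral over every $\cA_l$ is zero. In that case $\psi_v(0)=\psi_v(J)=0$.

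A {\em symmetric exchange} is a sequence of messages whose entities and costs read the same in both directions. An example is the route MME, serving gateway, packet gateway, serving gateway, MME, when each entity spends as much on the response as on the request.

\begin{proposition}\label{prop:sym}
If the handshake is a concatenation of $r$ symmetric exchanges, then $\dim V\ge J-r$.
\end{proposition}
\begin{proof}
Impose the $r$ linear conditions that $\psi_v$ has zero increment over each exchange. Since $\psi_v(J)=0$, it then vanishes at the ends of every exchange. Its slope is even about the midpoint of the exchange, so $\psi_v$ is odd about that point. The part of $\cA_l$ in the exchange is symmetric, so the integral of $\psi_v$ over it is zero.
\end{proof}

We call the {\em basic exchange} the handshake that visits entities $1,2,1$ with message lengths $\hf,1,\hf$. For it, all entries of $M$ equal $\hf$.

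\section{Backlog Dynamics Characterization}\label{sec:backlog}

A Brownian approximation solves $W\approx MN$ for $N$, which is impossible when $M$ is singular. We proceed in three steps:

\noindent{\em (i)} we bound how fast any backlog can move;

\noindent{\em (ii)} we show that the component of $W$ along $V$ determines the {\em velocity} of $N$;

\noindent{\em (iii)} we combine this with \eqref{eq:work} to obtain a second-order equation of motion.

We write $\ell=\log^2n$, and $\delta F$ for the increment of $F$ over a time interval of length $\delta t$. The symbol $\tO(\cdot)$ denotes a bound up to a deterministic constant and a power of $\log n$, uniform in time.

\begin{proposition}\label{prop:good}
In heavy traffic there is an event $\cG$, with $\PP(\cG^c)=O(n^{-r})$ for every $r$, on which the following hold throughout $[0,n^3]$. First, $N_j\le\ell n$ and $|\delta A-\delta t|\le\ell(1+\sqrt{\delta t})$. Second, for every function $\phi$ of finite total variation $\mathrm{TV}(\phi)$,
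\begin{equation}\label{eq:koksma}
\Big|\sum_{x\in X\cap\cA_j}\phi(x)-N_j\int_{\cA_j}\phi\Big|\le \mathrm{TV}(\phi)\,\ell\sqrt{N_j}.
\end{equation}
In particular, $W=MN+\tO(\sqrt n)$. Third,
\begin{equation}\label{eq:speed}
\delta N_j=\tO\big((\delta t)^{2/3}+\sqrt n\big),\qquad
d(t)=S(t)+\tO(n^{2/3})\quad(t\le n^3/2).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

Define the {\em momentum} $P=\Pi W$, so that $v\cdot P=\sum_{x\in X}\psi_v(x)$ for $v\in V$. Since $\Pi M=0$, we have $P=\tO(\sqrt n)$ on $\cG$. The momentum is thus invisible under diffusion scaling. Since $\Pi\one=0$, arrivals do not change it. Define the {\em mass} $G(z)$ as the symmetric operator on $V$ given by
\begin{equation}\label{eq:mass}
v\cdot G(z)v'=\sum_jz_j\int_{\cA_j}\psi_v\psi_{v'} .
\end{equation}
It is positive definite when all $z_j>0$. The next result says that mass times velocity equals momentum.

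\begin{proposition}\label{prop:block}
On $\cG$, for every interval $[t_0,t_1]\subseteq[0,n^3]$ of length at most $n^{5/4}$,
\begin{align}
\delta N-\Pi\,\delta N&=\tO\big(n^{5/8}+|\delta I|\big),\label{eq:perp}\\
G(N(t_0))\,\Pi\,\delta N&=\int_{t_0}^{t_1}P\,dt+\tO\big(n^{5/3}+n|\delta I|\big).\label{eq:block}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

A momentum of order $\sqrt n$ and a mass of order $n$ give a velocity of order $n^{-1/2}$. We therefore set
\[
Z^n(t)=N(n^{3/2}t)/n,\qquad p^n(t)=P(n^{3/2}t)/\sqrt n .
\]

\begin{theorem}\label{th:newton}
Consider any fixed handshake, in the stationary network in heavy traffic.
\begin{enumerate}
\item[(a)] If $M$ is nonsingular and $t_n=o(n^2)$, then $\sup_{t\le t_n}|N(t)-N(0)|/n\to0$ in probability.
\item[(b)] If $M$ is singular, every subsequence has a further one along which $(Z^n,p^n,p^n(0))$ converges in law, with $Z^n$ converging locally uniformly and $p^n$ locally in $L^1$. In every limit, $Z$ is absolutely continuous and, for almost every $t$, lies in the open orthant and satisfies
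\begin{equation}\label{eq:newton}
\dot Z(t)=G(Z(t))^{-1}p(t),\qquad p(t)=p(0)-t\,\Pi\kappa+\Pi Y(t).
\end{equation}
Here $Y_j$ starts at zero, is nondecreasing, and grows only when $Z_j=0$. The $Z_j(0)$ are independent exponentials of rates $\kappa_j$. Given $Z(0)$, the vector $p(0)$ is centered Gaussian on $V$ with covariance $G(Z(0))$. This determines the law of the limit until some $Z_j$ first vanishes.
\item[(c)] If $M$ is singular, $N(n^2\,\cdot)/n$ has no subsequence converging in law in the Skorokhod $J_1$ or $M_1$ topology.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:newton}.
\end{proof}

For the basic exchange, $V$ is spanned by $v=(1,-1)$, and $\int_{\cA_j}\psi_v^2=1/12$ for both entities. Between visits to the boundary, \eqref{eq:newton} becomes
\[
Z_1+Z_2=\text{constant},\qquad \frac{Z_1+Z_2}{12}\,\ddot Z_1=\kappa_2-\kappa_1 .
\]
A difference in capacity thus produces an acceleration of the backlog. With equal capacities, the backlog travels from one entity to the other at constant speed.

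\begin{corollary}\label{cor:two}
Let $J=2$. Then $N(n^2\,\cdot)/n$ converges to a reflected Brownian motion if and only if $M_{12}\ne\hf$.
\end{corollary}
\begin{proof}
We have $\det M=(M_{12}-\hf)^2$, so necessity is Theorem~\ref{th:newton}(c). If $M_{12}\neq\hf$, then $M^{-1}$ is a positive multiple of $\mathrm{Id}-Q$, where $Q\ge0$ has zero diagonal and spectral radius $2\sqrt{M_{12}M_{21}}<1$. The reflection map of such a matrix is continuous in the uniform norm~\cite{hr,reiman}. Substitute $W=MN+\tO(\sqrt n)$ in \eqref{eq:work}, multiply by $M^{-1}$, and apply Donsker's theorem to $A$.
\end{proof}

Exact symmetry is not needed for inertia. A small asymmetry adds friction and noise to Newton's equation.

\begin{proposition}\label{prop:langevin}
Give the route $1,2,1$ the message lengths $\frac{1+\eta}2,1,\frac{1-\eta}2$, with $\eta=\eta_0n^{-1/4}$, and define $p^n$ from $P=W_1-W_2+\eta S/2$. Fix $\varepsilon>0$. Until $\min_jZ^n_j\le\varepsilon$, the pair $(Z_1^n,p^n)$ differs by $o(1)$, locally uniformly in probability, from a process converging in law to the solution of
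\[
dZ_1=\frac{12p}{s}\,dt,\qquad dp=\Big(\kappa_2-\kappa_1-\frac{6\eta_0^2}{s}\,p\Big)dt+\eta_0\,dB .
\]
Here $Z(0)$ is as in Theorem~\ref{th:newton}, $s=Z_1(0)+Z_2(0)$, $p(0)$ is conditionally centered Gaussian with variance $s/12$, and $B$ is an independent standard Brownian motion.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:newton}.
\end{proof}

\section{Delay Process Analysis}\label{sec:delay}

By \eqref{eq:speed}, the delay follows the total backlog, which the Newtonian motion conserves. We now find how this total evolves on the time scale $n^2$, for the basic exchange with $c_1=c_2=1+1/n$.

Since $S\approx2W_2$, equation \eqref{eq:work} reduces the question to finding the idle time. Under $\pi$, we have $\PP(N_2=0\mid S)=1/(S+1)$. This does not imply that a trajectory idles at that rate. A fast backlog wave empties the entities more often than a slow one, so the trajectory could retain a memory of its speed. The next result excludes such memory.

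\begin{proposition}\label{prop:idle}
For the basic exchange with $c_1=c_2=1+1/n$ and every $\tau>0$,
\[
\frac1n\,\EE\Big|I_2(\tau n^2)-\int_0^{\tau n^2}\frac{dt}{S(t)+1}\Big|\longrightarrow0 .
\]
\end{proposition}
\begin{proof}
Appendix~\ref{app:layer} analyzes the network when $N_2$ is of order $\sqrt n$, where the rebounds occur. Appendix~\ref{app:idle} deduces the proposition.
\end{proof}

\begin{theorem}\label{th:bessel}
For the stationary basic exchange with $c_1=c_2=1+1/n$, the processes $S(n^2\,\cdot)/n$ and $d(n^2\,\cdot)/n$ converge jointly in law, locally uniformly, to the same process $R$. It is the stationary solution of
\begin{equation}\label{eq:bessel}
dR=2\Big(\frac1R-1\Big)dt+2\,dB,
\end{equation}
and has marginal density $se^{-s}$. Equivalently, $R/2$ is a two-dimensional Bessel process with added drift $-1$.
\end{theorem}
\begin{proof}
Put $R^n(t)=S(n^2t)/n$ and $B^n(t)=(A(n^2t)-n^2t)/n$. The variables $n/(S+1)$ are bounded in $L^{3/2}(\pi)$. By stationarity and H\"older's inequality, the processes $\int_0^t dr/(R^n(r)+1/n)$ are therefore tight in the uniform norm on compacts. Both terms in Proposition~\ref{prop:idle} are nondecreasing in $\tau$, so the convergence there is locally uniform in probability. Now \eqref{eq:work} and $S=2W_2+\tO(\sqrt n)$ give
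\[
R^n(t)=R^n(0)+2B^n(t)-2t+2\int_0^t\frac{dr}{R^n(r)+1/n}+o(1).
\]
Thus $R^n$ is tight with continuous limits. The $L^{3/2}$ bound lets us truncate the integrand and pass to the limit. Every limit solves \eqref{eq:bessel}, with $R(0)$ of density $se^{-s}$ and independent of $B$. The drift is decreasing, so two solutions with the same $R(0)$ and $B$ coincide. This identifies the limit, which inherits stationarity. The statement on $d$ follows from \eqref{eq:speed}.
\end{proof}

\section{Model Exploitation}\label{sec:use}

{\bf What to monitor.} In the basic exchange, the backlog of one entity can change by a large fraction while the delay stays practically constant. A scaling rule based on that backlog alone reacts to such changes. By \eqref{eq:speed}, the total backlog is an asymptotically exact indicator of delay for every handshake. The internal motion is also predictable: by Proposition~\ref{prop:block}, $N_1$ moves with velocity close to $12(W_1-W_2)/S$.

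{\bf How early to react.} In the setting of Theorem~\ref{th:bessel}, the generator of $R$ is $2s^{-1}e^{s}\partial_s(se^{-s}\partial_s)$. Integrating twice, the mean time that $R$ takes to rise from a warning level $s_0$ to a deadline $s_1$ is
\[
\frac12\int_{s_0}^{s_1}\frac{e^s-1-s}{s}\,ds .
\]
Delays are measured here in units of $n$ mean inter-arrival times, and time in units of $n^2$ of them.

{\bf How much capacity to allocate.} The following guarantee requires neither heavy traffic nor a single bottleneck.

\begin{proposition}\label{prop:sla}
Consider any handshake with all $\rho_j<1$, and let $D_j$ be the time that entity $j$ spends on an isolated handshake. For $0<\varepsilon<1$, the delay of a typical request satisfies
\[
\PP\Big(d\ge\sum_jD_j\Big[1+\frac{1+\log(1/\varepsilon)}{\log(1/\rho_j)}\Big]\Big)\le\varepsilon .
\]
\end{proposition}
\begin{proof}
Let $N_j^x$ count the other requests at entity $j$ when the typical one crosses $x$. Then $d=\sum_jD_j\int_{\cA_j}(1+N_j^x)\,dx$. By Lemma~\ref{lem:pf}, $D_jN_j^x$ is stochastically smaller than an exponential of mean $b_j=D_j/\log(1/\rho_j)$. With $b=\sum_jb_j$ and $y=\log(1/\varepsilon)$,
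\[
\EE\Big(d-\sum_jD_j-by\Big)^+\le\sum_j\int_{\cA_j}\EE(D_jN_j^x-b_jy)^+dx\le be^{-y}.
\]
Apply Markov's inequality at level $b$.
\end{proof}

\section{Related Work}\label{sec:related}

Our modeling assumptions come from~\cite{vitale}, whose delay formula uses the M/D/1-PS tail asymptotics of~\cite{egorova}. Our limit theorems concern several simultaneous bottlenecks and do not contradict that single-bottleneck approximation. Proposition~\ref{prop:sla} is a network counterpart of the insensitive single-queue bounds of~\cite{cheung}.

A first body of work establishes diffusion limits. Reiman~\cite{reiman} treated single-class networks; the second estimate in \eqref{eq:speed} is an instance of his snapshot principle. Bramson~\cite{bramson} and Williams~\cite{williams} treated head-of-the-line proportional PS networks, whose queue lengths have the same law as under PS when costs are exponential. For a single PS queue with general costs, see Gromoll~\cite{gromoll} and, with reneging, Loeser~\cite{loeser}. Vlasiou, Zhang, and Zwart~\cite{vzz} proved a Brownian limit for proportional fairness with a dense class of phase-type sizes. Theorem~\ref{th:newton} shows that, in a PS network, the time scale and the order of the limiting equation can depend on the cost distribution even though the stationary backlog does not.

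A second body concerns exceptions. Dai and Wang~\cite{daiwang} and Dai and Nguyen~\cite{dainguyen} showed that Brownian models can fail for first-in-first-out networks with feedback, and traced the failure to the reflection matrix. Whitt~\cite{whitt} exhibited large oscillations in a related deterministic network. Unconventional limits were obtained by Harrison and Williams~\cite{hw} and by Kruk~\cite{kruk}. Castiel et al.~\cite{castiel} found a deterministic limit, on a time scale between the fluid and diffusion ones, for random-access algorithms. Coffman, Puhalskii, and Reiman~\cite{cpr} obtained a Bessel limit for polling systems, where the singular drift comes from switchover times. We know of no earlier second-order limit such as \eqref{eq:newton} for a product-form network, nor of an earlier Bessel limit for the delay in such a network.

Several tools are borrowed. Replacing a fast observable by its conditional mean is standard in hydrodynamic limits~\cite{gpv}, and \eqref{eq:virial} below is a form of the virial identity of mechanics. Coupling delay equations by shifting the noise is used in~\cite{hms}. Parametrizing a controlled delay system by one free function, as in \eqref{eq:flat}, follows the idea of~\cite{fliess}.

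\section{Conclusions}\label{sec:end}

We studied stationary PS networks that execute a fixed-cost handshake for Poisson requests. When the workload matrix is singular, the heavy-traffic backlog has inertia: workload differences act as momentum and capacity differences as force. For the basic exchange with equal loads, the rebounds of this motion produce a Bessel limit for the delay.

The rebound law in \eqref{eq:newton} remains to be identified. We also conjecture that a symmetric exchange nested through $J$ equally loaded entities has a $J$-dimensional Bessel limit; Theorem~\ref{th:bessel} proves this for $J=2$.

\appendices

\section{Proofs of Lemma~\ref{lem:pf} and Proposition~\ref{prop:good}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:pf}]
With respect to Lebesgue measure on increasing tuples, $\pi$ has density proportional to $\Phi=\prod_jN_j!\,c_j^{-N_j}$. Fix a horizon $t$. Represent an arrival at time $r\le t$ by a point starting at $-r$, and let points outside $[0,J)$ move at speed one.

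For a given number of points, the dynamics is a flow with positive, piecewise constant speeds. The product of $\Phi$ and the speed of point $i$ equals the value of $\Phi$ with point $i$ removed. It does not depend on $x_i$, so the fluxes agree on the two sides of every discontinuity, and the flow preserves $\Phi\,dx$.

In time $t$, the flow maps the configurations in $[-t,J)$ bijectively onto those in $[0,J+t)$. The initial configuration has density proportional to $e^{-t}\Phi$, and hence so does the final one. Thus $X(t)$ has law $\pi$ and is independent of the departure times, which are Poisson. The inverse flow is that of the mirrored handshake, which proves reversal. Finally, the flux through $x_i=x$ is the density of $\pi$ evaluated at the other points.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
The bound on $A$ follows from Poisson tail bounds at integer times and monotonicity. Let
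\[
E_j=\sup_y\big|\#(X\cap\cA_j\cap[0,y])-N_ja_j(y)\big| .
\]
The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart} gives $\pi(E_j>y\sqrt{N_j})\le2e^{-2y^2}$. So $E_j\le\ell\sqrt{N_j}/2$ and $N_j\le\ell n/2$ for all $j$, except with $\pi$-probability $O(e^{-c\ell})$ for some $c>0$.

Take a grid of $O(n^2)$ levels, of mesh at most $n^{-2}$, containing the message endpoints. The expected number of grid crossings in $[0,n^3]$ is $O(n^5)$. By Lemma~\ref{lem:pf}, except with probability $O(n^5e^{-c\ell})$, the preceding bounds hold at time zero and for the other requests at every crossing. Adding a request changes $E_j$ by at most one. Between crossings, $N_j$ is constant and $E_j$ changes by at most $N_jn^{-2}$. Also $E_j=0$ when $N_j=0$. Hence $N_j\le\ell n$ and $E_j\le\ell\sqrt{N_j}$ throughout. Integration by parts gives \eqref{eq:koksma}.

Let $\phi_j$ be a tent of height two on each message of entity $j$, and zero elsewhere. Then $F_j=\sum_{x\in X}\phi_j(x)$ is absolutely continuous in time, with
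\begin{equation}\label{eq:tent}
\dot F_j=\frac{c_j}{N_j}\sum_{x\in X\cap\cA_j}\phi_j'(x)
\end{equation}
if $N_j>0$, and $\dot F_j=0$ otherwise. Since $\int\phi_j=1$ and $\int\phi_j'=0$, \eqref{eq:koksma} gives $F_j=N_j+\tO(\sqrt n)$ and $\sqrt{N_j}|\dot F_j|\le C\ell$. As $F_j\le2N_j$, the function $F_j^{3/2}$ is $O(\ell)$-Lipschitz. This proves the first part of \eqref{eq:speed}.

A request that crosses $x$ at time $t_x$ has delay $\sum_j\int_{\cA_j}N_j(t_x)c_j^{-1}dx\le J\ell n$. During that time, and during the preceding inter-arrival time of length $O(\ell^2)$, each $N_j$ changes by $\tO(n^{2/3})$. This proves the second part.
\end{proof}

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

By \eqref{eq:work} and Proposition~\ref{prop:good}, $M\,\delta N=\tO(n^{5/8}+|\delta I|)$. Since $M$ is injective on $V^\perp$, \eqref{eq:perp} follows.

By \eqref{eq:speed}, there is a deterministic $\Delta=\tO(n^{5/6})$, with $\Delta\ge n^{5/6}$, that bounds the oscillation of every $N_j$ on the interval. Set $m_j=N_j(t_0)$ if $N_j(t_0)>2\Delta$, and $m_j=0$ otherwise. Fix $v\in V$ and define
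\[
\chi(x)=\sum_jm_j\int_{\cA_j\cap[0,x]}\psi_v,\qquad F=\sum_{x\in X}\chi(x).
\]
Because $v\in V$, we have $\chi(0)=\chi(J)=0$. Thus $F$ does not jump at arrivals or departures, and
\[
\dot F=\sum_{j:\,m_j>0}\frac{c_jm_j}{N_j}\sum_{x\in X\cap\cA_j}\psi_v(x).
\]
For every $j$, the sum over $X\cap\cA_j$ is $O(\ell\sqrt{N_j})$. If $m_j>0$, then $N_j>\Delta$ and the prefactor is $1+O(\Delta/N_j+1/n)$. If $m_j=0$, then $N_j\le3\Delta$. Hence $\dot F=v\cdot P+\tO(\sqrt\Delta)$, and
\begin{equation}\label{eq:F1}
\delta F=\int_{t_0}^{t_1}v\cdot P\,dt+\tO(n^{5/3}).
\end{equation}

Next, $\mathrm{TV}(\chi)=\tO(n)$, so \eqref{eq:koksma} gives $F=\sum_lN_l\int_{\cA_l}\chi+\tO(n^{3/2})$. For $v'\in V$, integration by parts yields
\[
\sum_lv'_l\int_{\cA_l}\chi=-\int_0^J\chi\,d\psi_{v'}=\int_0^J\psi_{v'}\,d\chi=v\cdot G(m)v' .
\]
Taking $v'=\Pi\,\delta N$ and using \eqref{eq:perp}, we get
\[
\delta F=v\cdot G(m)\,\Pi\,\delta N+\tO(n^{13/8}+n|\delta I|).
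\]
Replacing $m$ by $N(t_0)$ costs $O(\Delta^2)=\tO(n^{5/3})$. Comparing with \eqref{eq:F1}, for $v$ in a basis of $V$, proves \eqref{eq:block}.\qed

\section{Proofs of Theorem~\ref{th:newton} and Proposition~\ref{prop:langevin}}\label{app:newton}

\begin{proof}[Proof of Theorem~\ref{th:newton}]
(a) By stationarity, $\EE[c_jI_j(t)]=\kappa_jt/n$. Also, $\sup_{t\le t_n}|A(t)-t|=o(n)$ in probability. By \eqref{eq:work}, $W$ changes by $o(n)$ on $[0,t_n]$, and so does $N=M^{-1}W+\tO(\sqrt n)$.

(b) Given $N_j$, the terms in \eqref{eq:tent} are independent, bounded, and centered. Therefore
\[
\EE|\sqrt n\,\dot F_j|^{3/2}\le Cn^{3/4}\,\EE[N_j^{-3/4};N_j>0]\le C' .
\]
So the derivatives of $F_j(n^{3/2}\,\cdot)/n$ are bounded in probability in $L^{3/2}$ on compact intervals. These processes are thus tight, with absolutely continuous limits. The same holds for $Z^n_j$, which differs from them by $o(1)$.

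Put $Y_j^n(t)=c_jI_j(n^{3/2}t)/\sqrt n$. It has mean $\kappa_jt$, so the measures $dY_j^n$ are tight in the vague topology. By \eqref{eq:work},
\[
p^n(t)=p^n(0)-t\,\Pi\kappa+\Pi Y^n(t).
\]
The limit of $(Z^n(0),p^n(0))$ follows from the form of $\pi$ and the central limit theorem. Pass to a jointly convergent subsequence and use Skorokhod's representation. Then $p^n\to p$ almost everywhere and locally boundedly.

If $Z_j>0$ on a compact interval, then $Y_j^n$ is eventually constant there. This gives the stated properties of $Y$. Now take a compact interval on which all $Z_j>0$. For large $n$ there is no idling, and $G(Z^n)$ is uniformly invertible. Sum \eqref{eq:perp} and \eqref{eq:block}, the latter multiplied by $G(N(t_0))^{-1}$, over $O(n^{1/4})$ consecutive blocks of length at most $n^{5/4}$. The total error in $N$ is $\tO(n^{1/4}n^{2/3})=o(n)$. Hence $\delta Z=\int G(Z)^{-1}p\,dt$ on that interval.

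By stationarity, $Z(t)$ is almost surely in the open orthant for each $t$. By Fubini's theorem this holds for almost every $t$, which proves \eqref{eq:newton}. Before the boundary is reached, \eqref{eq:newton} is an ordinary differential equation with locally Lipschitz right-hand side, so its solution is unique.

(c) In every limit, $\dot Z(0)=G(Z(0))^{-1}p(0)\ne0$ almost surely. So, along the corresponding subsequence, there is $\varepsilon>0$ such that $|N(n^2t)-N(0)|/n$ exceeds $\varepsilon$ for some $t\le n^{-1/2}$, with probability at least $\hf$ for large $n$. This violates the condition on oscillations at time zero that tightness requires in either topology.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:langevin}]
Proposition~\ref{prop:good} holds uniformly, because the message lengths are bounded below. We have $P=\sum_{x\in X}\psi(x)$ with $\psi=a_2-a_1+\eta/2$. This function maps the uniform law on either $\cA_j$ to the uniform law on $[-\hf,\hf]$, which gives the initial law.

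Moreover, $W_1+W_2=S+\eta(N_1-N_2)/2+\tO(\sqrt n)$. On intervals of length $O(n^{3/2})$ without idling, it follows that
\[
\delta S=2(\delta A-\delta t)-\tfrac\eta2\,\delta(N_1-N_2)+\tO(\sqrt n).
\]
This is $\tO(n^{3/4})$, and it is $\tO(n^{5/8})$ on blocks of length at most $n^{5/4}$. Repeat Appendix~\ref{app:block} with $\psi$ in place of $\psi_v$. The boundary terms in the integration by parts vanish because $\chi(0)=\chi(2)=0$. On each block we obtain $S(t_0)\,\delta N_1/12=\int P\,dt+\tO(n^{5/3})$. From the last display and \eqref{eq:work},
\[
\delta P=(\kappa_2-\kappa_1)\,\delta t/n+\eta(\delta A-\delta t)-\tfrac{\eta^2}2\,\delta N_1+o(\sqrt n).
\]
After summing over blocks and scaling, these are the stated linear equations in integral form, up to errors $o(1)$. Their driving term is $(A(n^{3/2}t)-n^{3/2}t)/n^{3/4}$. Gronwall's inequality and Donsker's theorem finish the proof.
\end{proof}

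\section{The Basic Exchange Near an Empty Entity}\label{app:layer}

In this appendix and the next, $c=c_1=c_2=1+1/n$, and $P$ denotes the scalar $W_1-W_2$. Thus
\begin{equation}\label{eq:dP}
P=\sum_{x\in X}(a_2(x)-a_1(x)),\qquad dP=c\,(dI_1-dI_2).
\end{equation}

\subsection{The limiting model}

To a configuration with $N_1=m>0$ we assign the state $\xi(X)=(q,f)$, where
\[
q=\frac{N_2}{\sqrt m},\qquad f(\sigma)=\frac{\#\{x\in X\cap\cA_1:a_1(x)\le\sigma\}-\sigma m}{\sqrt m},\quad0\le\sigma\le1 .
\]
We use the uniform norm. In statements of weak convergence, step functions are replaced by continuous interpolations, at a cost $O(m^{-1/2})$. Let $\mu$ be the product of Lebesgue measure for $q\ge0$ and the Brownian bridge law for $f$. Put
\[
p(\xi)=\int_0^1f-f(\hf).
\]
Integration by parts shows that entity 1 contributes $\sqrt m\,p(\xi(X))$ to $P$. On $\cG$, entity 2 contributes $O(\ell\sqrt{N_2})$.

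Given a state $\xi=(q,f)$, set $\alpha(-\sigma)=-f(\sigma)$ and $\beta(-\sigma)=-q-f(\hf+\sigma)$ for $0\le\sigma\le\hf$. Given an input path $B$ with $B(0)=0$, consider for $\theta\ge0$ the system
\begin{align}
\alpha(\theta)&=\alpha(0)+B(\theta)+\textstyle\int_0^\theta u,\label{eq:L1}\\
u(\theta)&=\alpha(\theta)-\alpha(\theta-\hf)+\beta(\theta)-\beta(\theta-\hf),\label{eq:L2}\\
q(\theta)&=\alpha(\theta-\hf)-\beta(\theta),\label{eq:L3}\\
\hf q(\theta)&=\hf q(0)+\alpha(\theta-\hf)-\alpha(-\hf)-\textstyle\int_0^\theta u+Y(\theta).\label{eq:L4}
\end{align}
Here $q(\theta)\ge0$, and $Y$ starts at zero, is nondecreasing, and grows only when $q(\theta)=0$. The state at time $\theta$ is $\Psi_\theta(\xi,B)=(q(\theta),f_\theta)$, where
\[
f_\theta(\sigma)=\alpha(\theta)-\sigma u(\theta)-
\begin{cases}\alpha(\theta-\sigma),&\sigma\le\hf,\\ q(\theta)+\beta(\theta+\hf-\sigma),&\sigma\ge\hf.\end{cases}
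\]
The {\em free system} is the same with $Y=0$ and no sign constraint on $q$. It is linear in $(\xi,B)$.

On each successive interval of length $\hf$, the delayed terms are known and $u(\theta)=\alpha(\theta)-q(\theta)-\beta(\theta-\hf)$. One-dimensional reflection is Lipschitz in the uniform norm. Picard iteration for $\int u$ and Gronwall's inequality therefore give unique solutions of both systems. On compact intervals these solutions are Lipschitz in $(\xi,B)$ and in additive perturbations of the equations. In particular, the reflected and free solutions differ on $[0,\theta]$ by at most $C_\theta Y(\theta)$.

Direct substitution gives
\begin{equation}\label{eq:pl}
p(\Psi_\theta)=\hf\big(\alpha(\theta-\hf)+\beta(\theta)\big)-\int_{\theta-1/2}^{\theta}(\alpha+\beta).
\end{equation}
Hence, given \eqref{eq:L2} and \eqref{eq:L3}, equation \eqref{eq:L4} is equivalent to $p(\Psi_\theta)=p(\xi)-Y(\theta)$. Let $K_\theta(\xi,\cdot)$ be the law of $\Psi_\theta(\xi,B)$ for a standard Brownian input.

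\begin{lemma}\label{lem:local}
Condition $X(0)$ on $N=(m,m')$, where $m/n\to s\in(0,\infty)$ and $m'/\sqrt m$ converges. Put $B_n(\theta)=(A(m\theta)-m\theta)/\sqrt m$. For every $t>0$,
\[
\xi(X(tn))-\Psi_{t/s}(\xi(X(0)),B_n)\to0\quad\text{in probability.}
\]
\end{lemma}
\begin{proof}
The conditioning event has probability of order $n^{-2}$, so we may work on $\cG$. The initial $f$ and $B_n$ converge to an independent bridge and Brownian motion. By \eqref{eq:speed}, $N_1=m+\tO(n^{2/3})$ and $N_2=\tO(n^{2/3})$ over times $O(n)$. Use the clock $\theta=\int c\,dt/N_1$. Real time is then $t(\theta)=c^{-1}\int_0^\theta N_1=m(\theta+o(1))$.

Let $\hat\alpha(\theta)$ and $\hat\beta(\theta)$ count the starts of the first and third messages. A message initially at entity 1 is assigned a start time equal to minus its attained service. Normalize by $\hat\alpha(0)=0$ and $\hat\alpha(-\hf)-\hat\beta(0)=m'$. Set
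\[
\alpha=\frac{\hat\alpha-m\theta}{\sqrt m},\quad \beta=\frac{\hat\beta-m(\theta-\hf)}{\sqrt m},\quad u=\frac{N_1-m}{\sqrt m},\quad q=\frac{N_2}{\sqrt m},\quad Y=\frac{cI_2}{\sqrt m}.
\]
Every message at entity 1 lasts exactly $\hf$ on this clock, so \eqref{eq:L2} and \eqref{eq:L3} hold exactly. Since $\hat\alpha(\theta)=A(t(\theta))$, \eqref{eq:L1} holds with input $B_n+o(1)$.

The work $\omega=\sum_{x\in X\cap\cA_2}(1-a_2(x))$ present at entity 2 satisfies the exact reflection equation
\[
\omega(\theta)=\omega(0)+\hat\alpha(\theta-\hf)-\hat\alpha(-\hf)-\textstyle\int_0^\theta N_1+cI_2 .
\]
By \eqref{eq:koksma}, $\omega=N_2/2+\tO(n^{1/3})$. This gives \eqref{eq:L4} up to $o(1)$. The claim follows from the Lipschitz property, the continuity of the limiting paths, and $N_1/m\to1$.
\end{proof}

\subsection{Absence of conserved quantities}

\begin{lemma}\label{lem:liouville}
Let $\theta_1\ge2$ and suppose that $\mu K_{\theta_1}=\mu$. If $g$ is bounded and measurable, and $g(\xi')=g(\xi)$ for $\mu(d\xi)K_{\theta_1}(\xi,d\xi')$-almost all pairs, then $g$ is $\mu$-almost everywhere constant.
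\end{lemma}
\begin{proof}
{\em A family of free solutions.} Adding $(b_0+b_1\theta,\ b_0+b_1(\theta-\hf))$ to $(\alpha,\beta)$ adds $b_1$ to $u$. It preserves the equations, the input, and the states, so we may use it freely.

Let $y\in C^1[-1,\infty)$ have a locally Lipschitz derivative on $[0,\infty)$. With $\nabla y(\theta)=y(\theta)-y(\theta-\hf)$, put
\begin{equation}\label{eq:flat}
\alpha(\theta)=y'(\theta)-2\nabla y(\theta),\qquad\beta(\theta)=2\nabla y(\theta)-y'(\theta-\hf).
\end{equation}
Define $u$, $q$, and $B$ by \eqref{eq:L1}--\eqref{eq:L3}. Since $\alpha+\beta=(\nabla y)'$, the right-hand side of \eqref{eq:pl} vanishes identically. We thus have a free solution. Its input is locally Lipschitz, so shifting a Brownian path by this input preserves null sets on $[0,\theta_1]$, by the Cameron--Martin theorem.

{\em Lifting.} Take $y(\theta)=-(\theta^+)^3$ and call its input $\zeta_1$. The solution starts from the zero state and has $q(\theta)=2[y'(\theta-\hf)-y(\theta)+y(\theta-1)]$. So $q'$ equals $6\theta^2$ on $[0,\hf]$, equals $6(1-\theta)^2$ on $[\hf,1]$, and vanishes afterwards. Hence $q(\theta)>0$ for all $\theta>0$.

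{\em Steering.} We claim that any continuous state of the free system with $p(\xi)=0$ can be brought to zero by time $2$, and kept there, by a Lipschitz input. From its initial data, define for $\sigma\in[-\hf,0]$
\[
D(\sigma)=\int_{-1/2}^\sigma(\alpha+\beta),\qquad y(\sigma-\hf)=\int_{-1/2}^\sigma(2D-\beta),\qquad y(\sigma)=y(\sigma-\hf)+D(\sigma).
\]
Then \eqref{eq:flat} holds on $[-\hf,0]$. The two pieces of $y$ agree at $-\hf$ if $\int_{-1/2}^0(2D-\beta)=0$. This can be arranged, since the transformation above changes that integral by $b_1/12$. Their derivatives agree if $2D(0)-\beta(0)=\alpha(-\hf)$, which by \eqref{eq:pl} is the condition $p(\xi)=0$. Extend $y$ by a cubic on $[0,1]$ and by zero afterwards, keeping it $C^1$. Then $\alpha=\beta=0$ on $[\frac32,\infty)$, which proves the claim.

{\em The function $g$ depends only on $p$.} Call $\xi$ regular if $q>0$ and $g(\Psi_{\theta_1}(\xi,B))=g(\xi)$ almost surely. Almost every state is regular. Let $\xi,\xi'$ be regular with $p(\xi)=p(\xi')$, and let $\zeta$ steer $\xi'-\xi$ to zero.

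For every continuous $B$ and all sufficiently large $r$, the free solutions with data $(\xi,B+r\zeta_1)$ and $(\xi',B+r\zeta_1+\zeta)$ have $q>0$ on $[0,\theta_1]$. Indeed, they are positive near zero by continuity, and the lift makes them positive elsewhere. So for some fixed $r$ this happens with positive probability. On that event both are also reflected solutions, and they end in the same state. The Cameron--Martin theorem gives $g(\xi)=g(\xi')$. Hence $g=\bar g\circ p$ almost everywhere, for a measurable $\bar g$.

{\em The function $\bar g$ is constant.} Since $\mu K_{\theta_1}=\mu$, we have $\bar g(p(\xi)-Y(\theta_1))=\bar g(p(\xi))$ for almost all $(\xi,B)$. Let $Y_r$ be the value of $Y(\theta_1)$ under the input $B-r\zeta_1$. By the Cameron--Martin and Fubini theorems, for almost all $(\xi,B)$,
\[
\bar g(p(\xi)-Y_r)=\bar g(p(\xi))\quad\text{for almost every }r\in\RR .
\]
The map $r\mapsto Y_r$ is Lipschitz and vanishes for very negative $r$. It tends to infinity with $r$, because the free value of $q(\theta_1)$ tends to $-\infty$ and is at least $-C_{\theta_1}Y_r$. Lipschitz maps send null sets to null sets. Therefore $\bar g(p(\xi)-y)=\bar g(p(\xi))$ for almost every $y>0$. Under the bridge law, $p(\xi)$ has a positive density on $\RR$. So $\bar g$ is almost everywhere constant.
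\end{proof}

\section{Proof of Proposition~\ref{prop:idle}}\label{app:idle}

Put $T=\tau n^2$ and $\langle F\rangle=T^{-1}\int_0^TF(X(t))\,dt$. We must show that $\EE|\langle F_n\rangle|\to0$, where
\[
F_n=n\one_{\{N_2=0\}}-\frac n{S+1}.
\]
Let $\Theta_n$ be the indicator of $\langle F_n\rangle>0$. Since $\EE F_n=0$, it suffices to prove that $\EE[\Theta_n\langle F_n\rangle]\to0$ along some subsequence of any given subsequence.

Write $s=S/n$ and $p=P/\sqrt S$, with $p=0$ if $S=0$. Let $\gamma$ be the centered Gaussian density of variance $1/12$. Given $N$, the variable $P$ is a sum of $S$ independent uniform variables on $[-\hf,\hf]$. So the image of $\pi$ under $(s,p)$ converges to $se^{-s}\gamma(p)\,ds\,dp$. The image of $n\one_{\{N_2=0\}}\pi$ converges to $e^{-s}\gamma(p)\,ds\,dp$.

\subsection{Almost invariant weights}

Define $w_n(x)=T^{-1}\int_0^T\EE[\Theta_n\mid X(t)=x]\,dt\in[0,1]$, so that $\EE[\Theta_n\langle F\rangle]=\EE[w_nF]$. We claim that
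\begin{equation}\label{eq:inv}
\|w_n(X(r))-w_n(X(0))\|_2\le3\sqrt{r/T},\qquad 0\le r\le T .
\end{equation}
Let $\phi_t(x)=\EE[\Theta_n\mid X(t)=x]$ and $\phi_{t,r}(x,x')=\EE[\Theta_n\mid X(t)=x,X(t+r)=x']$. Let $H_t$ be the conditional expectation of $\Theta_n$ given the path up to $t$. By the Markov property, $\phi_{t,r}-\phi_t$ is the conditional expectation of $H_{t+r}-H_t$ given $(X(t),X(t+r))$. Hence
\[
\int_0^T\|\phi_{t,r}-\phi_t\|_2^2\,dt\le\int_0^T(\EE H_{t+r}^2-\EE H_t^2)\,dt\le r .
\]
By stationarity, all these norms refer to the law of $(X(0),X(r))$. So $T^{-1}\int_0^T\phi_{t,r}(x,x')\,dt$ is within $\sqrt{r/T}$ of $w_n(x)$. Conditioning on the future instead shows that it is within $\sqrt{r/T}$ of $T^{-1}\int_0^T\phi_{t+r}(x')\,dt$. The latter is within $r/T$ of $w_n(x')$, which proves \eqref{eq:inv}.

Along a subsequence, the two image measures above, weighted by $w_n$, converge. Their limits have densities $g_b(s,p)$ and $g_w(s,p)$, respectively, relative to the unweighted limits, with values in $[0,1]$. We will show that both equal one function of $s$.

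\subsection{A virial identity}

We show that, for smooth compactly supported $k$ on $(0,\infty)$ and $h$ on $\RR$,
\begin{equation}\label{eq:virial}
\EE\Big|\Big\langle k(s)\Big[\frac{12\,p\,h(p)}{\sqrt s}-\sqrt s\,h'(p)\,n\one_{\{N_2=0\}}\Big]\Big\rangle\Big|\to0 .
\end{equation}
The integrand is $O(n)$, so we may work on $\cG$. Divide $[0,T]$ into equal stretches of length of order $n^{37/24}$. Divide each into $O(n^{7/24})$ blocks of length at most $n^{5/4}$. Consider a stretch in which $S$ takes a value $m$ with $k(m/n)\ne0$; the others contribute nothing.

As long as $S\ge m/2$, \eqref{eq:speed} shows that only one entity can idle in a given block. By \eqref{eq:dP} and $P=\tO(\sqrt n)$, the idle time per block is then $\tO(\sqrt n)$. From \eqref{eq:work} and $S=2W_2+\tO(\sqrt n)$, we get $S=m+\tO(n^{19/24})$. In particular, $S$ cannot reach $m/2$, so this estimate holds on the whole stretch.

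For $v=(1,-1)$, we have $v\cdot G(N)\Pi\,\delta N=(S/12)(\delta N_1-\delta S/2)$. Let $t_0$ be the start of the stretch. Summing \eqref{eq:block} over its blocks gives
\[
\widetilde N(t):=N_1(t_0)+\frac{12}m\int_{t_0}^tP=N_1(t)+\tO(n^{23/24}).
\]
Up to this error, $\widetilde N$ equals $0$ when entity 1 idles and $m$ when entity 2 idles. Apply the product rule and \eqref{eq:dP} to $\widetilde N\,h(P/\sqrt m)$, which is $O(n)$. Over the stretch, we obtain
\[
\int\frac{12P}m\,h\Big(\frac P{\sqrt m}\Big)dt-\sqrt m\int h'\Big(\frac P{\sqrt m}\Big)dI_2=O(n)+\tO(n^{11/24})\,|\delta I| .
\]
Multiply by $k(m/n)\sqrt n/T$ and sum over the stretches. Since $\EE|I(T)|=O(T/n)$, the right-hand sides total $\tO(n^{-1/24})$ in $L^1$. Replacing $m$ by $S$ on the left costs $\tO(n^{-5/24})$ in $L^1$. This proves \eqref{eq:virial}.

Multiplying the average in \eqref{eq:virial} by $\Theta_n$ and taking limits gives
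\begin{equation}\label{eq:match}
\iint k(s)\sqrt s\,e^{-s}\big[12\,p\,h(p)\,g_b-h'(p)\,g_w\big]\gamma(p)\,dp\,ds=0 .
\end{equation}

\subsection{The weights near the boundary}

Consider the image of $\sqrt n\,\pi$ under $(N_1/n,\xi)$. On sets where $N_1/n$ lies in a compact subinterval of $(0,\infty)$ and $q$ is bounded, it converges to $\sqrt s\,e^{-s}ds\,\mu(d\xi)$. Along a further subsequence, its $w_n$-weighted version converges too, with a relative density $g(s,\xi)\in[0,1]$.

Fix $t>0$ and consider $(N_1(0)/n,\xi(X(0)),\xi(X(tn)))$ under $\sqrt n\,\PP$, with both values of $q$ bounded. Future arrivals are independent of $X(0)$. By Lemma~\ref{lem:local}, this measure converges to
\begin{equation}\label{eq:pair}
\sqrt s\,e^{-s}ds\,\mu(d\xi)\,K_{t/s}(\xi,d\xi'),
\end{equation}
and weighting by $w_n(X(0))$ multiplies the limit by $g(s,\xi)$.

The basic exchange is its own mirror image. Up to $O(n^{-1/2})$, mirroring sends $\xi=(q,f)$ to $\xi^*=(q,-f(1-\cdot))$, and this map preserves $\mu$. Also, $N_1(tn)-N_1(0)=o(n)$ on $\cG$. By the reversal in Lemma~\ref{lem:pf}, the measure \eqref{eq:pair} is invariant under $(\xi,\xi')\mapsto(\xi'^*,\xi^*)$. In particular, $\mu K_{t/s}=\mu$ for almost every $s$. Applying the weighted convergence to the reversed network shows that weighting by $w_n(X(tn))$ multiplies \eqref{eq:pair} by $g(s,\xi')$.

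The sets considered have probability $O(n^{-1/2})$. By \eqref{eq:inv} and the Cauchy--Schwarz inequality, the two weighted measures differ by $\sqrt n\,O(n^{-1/2})\,O(n^{-1/4})\to0$. Hence $g(s,\xi)=g(s,\xi')$ almost everywhere for \eqref{eq:pair}. This holds for all integers $t$. Taking $t\ge2s$, Lemma~\ref{lem:liouville} shows that $g(s,\xi)=g(s)$ almost everywhere.

\subsection{The weights during idle periods}

Let $k,h\ge0$ be as above, and put
\[
\varphi=n\one_{\{N_2=0\}}k(s)h(p),\qquad U_n=\frac1{tn}\int_0^{tn}\varphi(X(r))\,dr .
\]
Since $\|\varphi\|_2=O(\sqrt n)$, \eqref{eq:inv} gives
\begin{equation}\label{eq:smallt}
\big|\EE[w_n(X(0))U_n]-\EE[w_n\varphi]\big|\le C\sqrt t,
\end{equation}
with $C$ independent of $n$ and $t$.

On $\cG$, $U_n$ vanishes unless $N_1(0)/n$ lies in a fixed compact subinterval of $(0,\infty)$. If moreover $q(0)\le L$, then entity 1 does not idle before $tn$, and \eqref{eq:dP} gives
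\[
\frac{U_n}{\sqrt n}=\frac{\sqrt s\,k(s)}t\int_{p(\xi(X(tn)))}^{p(\xi(X(0)))}h+o(1)
\]
uniformly, with $s=N_1(0)/n$. The main term is a bounded continuous function, so Lemma~\ref{lem:local} applies to it.

The contribution of $q(0)>L$ to $\EE U_n$ is at most
\[
\frac Ct\int_0^t\PP\big(q(0)>L,\ k(S(rn)/n)\ne0\ \big|\ N_2(rn)=0\big)\,dr .
\]
Reverse time and apply Lemma~\ref{lem:local} with $m'=0$. By dominated convergence, this bound tends to zero as $n\to\infty$ and then $L\to\infty$.

Since $g$ does not depend on $\xi$, it follows that $\EE[w_n(X(0))U_n]\to\int g(s)k(s)\Upsilon_t(s)\,ds$. The function $\Upsilon_t$ depends on neither $k$ nor the weights. Taking all weights equal to one and using $\EE U_n=\EE\varphi$ identifies $\Upsilon_t(s)=e^{-s}\int h\gamma$. Letting $t\downarrow0$ in \eqref{eq:smallt} now gives $g_w(s,p)=g(s)$ almost everywhere.

\subsection{Conclusion}

Since $\int h'\gamma=12\int ph\gamma$, equation \eqref{eq:match} yields $g_b(s,p)=g(s)$ almost everywhere. The variables $n/(S+1)$ are bounded in $L^{3/2}$, hence uniformly integrable. Therefore
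\[
\EE[\Theta_n\langle F_n\rangle]=\EE[w_nF_n]\longrightarrow\int_0^\infty g(s)e^{-s}ds-\int_0^\infty\frac{g(s)}s\,se^{-s}ds=0 ,
\]
as required.\qed

\end{document}
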